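# The Dotted Structure of Planar Bayes Estimates under Baddeley's Euclidean Delta Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baddeley's delta metric has been recommended as a Bayesian loss function because it recovers thin features. We ask whether the optimal Bayes estimator can contain a curve at all. We consider closed subsets of a compact convex planar window, Euclidean distances truncated at a fixed cutoff, and any exponent $p\ge2$. For every posterior, the estimator is countable in the interior of the window, outside the set of points that are black with probability one. On compact parts of this region it can be covered by $O(\log\log(1/h))$ discs of radius $h$. The conclusion fails for the shortest path distance.

**Keywords:** Bayesian inference; Distance between binary images; Fréchet mean; Random closed sets; Shape optimization.

## 1 Introduction

A Bayesian classification summarizes a posterior distribution on images by a single image, and the loss function decides what kind of image this is. The misclassification loss keeps the points that are more probably black than white. It therefore erases a thin line whose position is slightly uncertain.

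Following Rue (1995), Frigessi and Rue (1995) replaced this loss by the delta metric of Baddeley (1992), which compares truncated distance functions. They computed the optimal Bayes estimator (OBE) by simulated annealing and gave local conditions that fix some of its pixels. In their experiments it restored lines and circles that the marginal posterior mode had lost. Rue and Syversveen (1998) applied the same loss to object recognition.

The OBE is also a Fréchet mean of a random closed set. In that literature the minimization over all closed sets is usually avoided. Baddeley and Molchanov (1998) optimize among the sublevel sets of the mean distance function, and Stanberry and Jankowski (2009) threshold a mean oriented distance. We know of no description of the unrestricted minimizer for a general distribution.

In this paper we ask what the recovered lines are made of once the pixel grid is removed. For the Euclidean distance we find that, inside the window, they are made of dots. The OBE contains no region, no curve and no Cantor set there, except on the set that is black with certainty. This requires no assumption on the posterior, and the loss contains no penalty on the size of the estimate.

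The closest mathematical work concerns concave functionals of planar convex bodies, whose minimizers tend to be polygons. See Lachand-Robert and Peletier (2001), Lamboley and Novruzi (2009), and Lamboley, Novruzi, and Pierre (2012). From it we borrow the idea of perturbing a convex boundary on a short interval of angles and applying Poincaré's inequality. Those theorems assume a convexity constraint and a smooth functional. Here convexity has to be proved, and the risk is not a function of the convex hull.

Section 2 sets up the loss and Section 3 states the theorem. Sections 4 and 5 prove it. Section 6 returns to pixel images and treats the shortest path distance.

## 2 The Delta Loss in the Plane

Let $W\subset\mathbb R^2$ be compact and convex with nonempty interior. An image is a closed set $B\subseteq W$ of black points. Let $d(x,B)$ be the Euclidean distance, with $d(x,\emptyset)=\infty$. Fix $0<c<\infty$ and $2\le p<\infty$, and put $w(t)=\min\{t,c\}$.

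The posterior is the law of a random closed set $X\subseteq W$. Up to normalization, the expected $p$th power of the delta metric is
$$L(B)=\mathrm E\int_W|w(d(x,B))-w(d(x,X))|^p\,dx .$$
An OBE is a minimizer of $L$. One exists, because $L$ is continuous on the compact space of closed subsets of $W$ (Hausdorff metric, with $\emptyset$ isolated).

Put $\mu(x)=\mathrm E\,w(d(x,X))$. The *sure set* and the *uncertain region* are
$$S=\{\mu=0\}=\{x:\mathrm P(x\in X)=1\},\qquad U=\operatorname{int}W\setminus S .$$
With $\psi(\xi)=\operatorname{sgn}(\xi)|\xi|^{p-1}$, define
$$g(x,t)=p\,\mathrm E\,\psi\big(w(d(x,X))-t\big),\qquad x\in\mathbb R^2,\ 0\le t\le c .$$
Then
$$L(B')-L(B)=-\int_W\int_{w(d(x,B))}^{w(d(x,B'))}g(x,t)\,dt\,dx. \tag{1}$$
We need three properties of $g$.

- It is bounded and Lipschitz, since $p\ge2$.
- We have $g(x,0)>0$ for $x\notin S$.
- For every point $a$ and unit vector $u$, the function $t\mapsto g(a+tu,t)$ is nonincreasing, since $w(d(\cdot,X))$ is 1-Lipschitz.

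We also use two standard facts. Almost every point has a unique nearest point in a given nonempty closed set, and the positive level sets of a distance function have area zero. The open disc with centre $x$ and radius $t$ is denoted by $D(x,t)$.

## 3 Structure of the Optimal Bayes Estimator

If $X$ is deterministic, the OBE is $X=S$. So the sure set must be left out of any structure theorem.

**Theorem 1** *In the setting of Section 2, let $B$ be any OBE. Every point $o\in B\cap U$ has a neighbourhood in which $B$ consists of $o$ and at most two sequences $e_j\to o$, each satisfying*
$$|e_{j+1}-o|\le|e_j-o|^{7/6}.$$
*Consequently $B\cap U$ is countable. For every compact $F\subset U$, the set $B\cap F$ can be covered by $O(\log\log(1/h))$ discs of radius $h$ as $h\to0$.*

A rough calculation shows why a straight line is not optimal. Removing a stretch of length $\ell$ raises the distance function by about $\ell^2/r$ at height $r$, on a strip of width $\ell$. Near the line $g$ is positive, so (1) gives a gain of order $\ell^3\log(1/\ell)$. The cost further away is $O(\ell^3)$. This reasoning fails for sharply curved sets, and most of the proof concerns these.

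Until the end of Section 5 we fix $B$ and take $o=0$. Choose $\rho,\gamma>0$ such that $D(0,8\rho)\subset W$, $8\rho<c$, and
$$g(x,t)\ge\gamma\qquad\text{for }|x|\le8\rho,\ t\le8\rho. \tag{2}$$
Constants in $\lesssim$ and $O(\cdot)$ may depend on $W,p,c,B,o$ and the law of $X$. They do not depend on the points $a,e$ introduced below, which are always taken sufficiently close to $0$.

## 4 Necessary Local Conditions from Deleting Points

For $z\in B$, let $N(z)$ be the set of unit vectors $u$ such that $D(z+\rho u,\rho)$ misses $B$. Equivalently,
$$u\cdot(q-z)\le|q-z|^2/(2\rho)\qquad\text{for all }q\in B. \tag{3}$$
The set of such pairs $(z,u)$ is closed. If $z$ is a nearest point of $B$ to $x$ and $|x-z|\ge\rho$, then $(x-z)/|x-z|\in N(z)$.

**Lemma 1** *If $b\in B$ and $|b|<\rho$, then $N(b)\neq\emptyset$.*

**Proof:** Suppose $N(b)$ is empty. Then some $q\in B$ satisfies $0<|q-b|<2\rho$. For a small $t<\min\{\rho,|q-b|\}$, the set $N(z)$ is empty for every $z\in Z=B\cap D(b,t)$.

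If $d(x,B\setminus Z)>d(x,B)$, then $x$ has a nearest point in $Z$, necessarily at distance less than $\rho$. Hence $|x|<3\rho$ and $d(x,B\setminus Z)\le|x-q|<4\rho$. The distance does increase near $b$, so (1) and (2) give $L(B\setminus Z)<L(B)$, a contradiction. $\square$

For two points $a,e\in B$ put $\ell=|a-e|$. Their *chord frame* is the orthonormal frame in which $a=(0,0)$ and $e=(\ell,0)$. In this frame we write $z=(s_z,y_z)$ for black points and $x=(s,r)$ for the variable of integration. For a set $Z$ in the strip $0<s<\ell$, put
$$\sigma(Z)=\sup_{z\in Z}\min\{s_z,\ell-s_z\}.$$

**Lemma 2** *Fix $K$. Let $Z$ be a nonempty relatively open subset of $B$ on which $0<s_z<\ell$ and $|y_z|\le Ks_z(\ell-s_z)$. Then $\delta=d(\cdot,B\setminus Z)-d(\cdot,B)$ satisfies*
$$\int_{\{d(x,B)<\rho\}}\delta\,dx\lesssim\sigma(Z)\,\ell^2 .$$

**Proof:** We have $0\le\delta\le\ell$. By (1), (2) and optimality, it suffices to bound the integral of $\delta$ over $\{\rho\le d(x,B)<c\}$.

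If $\delta(x)>0$ there, a nearest point $z$ lies in $Z$ and is strictly nearer than $a$ and $e$. Averaging $|x-a|^2$ and $|x-e|^2$ with weights $1-s_z/\ell$ and $s_z/\ell$ gives
$$\min\{|x-a|^2,|x-e|^2\}-|x-z|^2\le s_z(\ell-s_z)+2ry_z\lesssim\sigma(Z)\ell .$$
Thus $\delta(x)\lesssim\sigma(Z)\ell$. Also $|x-z|<|x-a|$ implies $ss_z+ry_z>0$, so $s>-K\ell|r|$. Likewise $s<\ell+K\ell|r|$. These points $x$ therefore occupy an area $O(\ell)$. $\square$

From now on assume that $0$ is not isolated in $B$, since otherwise there is nothing to prove. Call $T$ a *tangent* if $q_j/|q_j|\to T$ for some $q_j\to0$ in $B$.

Any limit $u$ of vectors $u_j\in N(q_j)$ belongs to $N(0)$. Applying (3) at $0$ and at $q_j$ gives $u\cdot T=0$, and also $u\cdot T'\le0$ for every tangent $T'$. So each tangent lies on the boundary of a half-plane through $0$ that contains all tangents. Hence there are at most two.

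For a small $\rho_1<\rho$, the set $B\cap D(0,\rho_1)\setminus\{0\}$ thus splits into one or two *branches*, each in a narrow cone about its tangent. Fix a branch and let $\Gamma$ be its union with $\{0\}$. Choose fixed coordinates $q=(q_1,q_2)$ in which its tangent is $(1,0)$ and $n_0=(0,1)\in N(0)$. Put $r_1=\min\{\rho/40,\rho_1/4\}$.

**Lemma 3** *The vector $-n_0$ does not belong to $N(0)$.*

**Proof:** Suppose it does. Then
$$|q_2|\le|q|^2/(2\rho)\qquad\text{for all }q\in B, \tag{4}$$
and a second branch, if present, has tangent $(-1,0)$. Let $\Sigma$ be the set of positive abscissae of $\Gamma$. We choose a small $\sigma\in\Sigma$, a number $\lambda$ and a point $e\in\Gamma$ in one of two ways.

- If there are arbitrarily small $\sigma\in\Sigma$ with $\Sigma\cap(\sigma,4\sigma)=\emptyset$, take one. Let $\lambda$ be the next element of $\Sigma$, and let $e$ have abscissa $\lambda$.
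- Otherwise every small interval $[t,4t]$ meets $\Sigma$. Take any small $\sigma\in\Sigma$, put $\lambda=2\sigma$, and let $e$ have abscissa in $[4\sigma,16\sigma]$.

Let $Z=\{q\in\Gamma:0<q_1<\lambda\}$. In both cases $\lambda\ge2\sigma$ can be arbitrarily small, and $|e|\asymp\lambda$. The abscissae in $Z$ are at most $2\sigma$, which is at most half that of $e$. By (4), Lemma 2 applies to the chord from $0$ to $e$, and gives the bound $O(\sigma\lambda^2)$.

Now let $0.4\lambda\le x_1\le0.45\lambda$ and $\lambda\le x_2\le r_1$. A point $q\in B\setminus Z$ with $|q|<\rho_1$ has $q_1\le0$ or $q_1\ge\lambda$. Hence
$$|x-q|^2-|x|^2\ge0.95|q|^2-2x_1q_1\ge0 ,$$
and so $d(x,B\setminus Z)=|x|$. For $z\in Z$ with $z_1=\sigma$,
$$|x|^2-|x-z|^2\ge0.8\lambda\sigma-1.05|z|^2\ge\lambda\sigma/4 .$$
Therefore $\delta(x)\gtrsim\lambda\sigma/x_2$. Its integral is $\gtrsim\sigma\lambda^2\log(1/\lambda)$, a contradiction. $\square$

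It follows that all vectors of $N(z)$ tend to $n_0$ as $z\to0$ in $\Gamma\setminus\{0\}$. Applying (3) at both ends of a chord of $\Gamma$ shows that its slope tends to zero as its ends approach $0$. After decreasing $\rho_1$, the set $\Gamma$ is a graph, which we order by abscissa.

For $a<e$ in $\Gamma$, write $\Gamma[a,e]$ and $\Gamma(a,e)$ for the closed and open order intervals. We orient the chord frame so that its second axis $n$ is close to $n_0$. There is $\kappa\in(0,1)$ such that
$$y_q\le-\kappa s_q\quad\text{for every $q$ in the second branch with }s_q>0. \tag{5}$$
Indeed, no such $q$ exists if the second tangent is $(-1,0)$. Otherwise that tangent points strictly downwards, so $q\cdot n\le-2\kappa|q|$ for a suitable $\kappa$. Moreover $a\cdot n=o(|a|)$, while $s_q>0$ implies $|a|\le2|q|$ and $s_q\le|q|$. This gives (5).

**Lemma 4** *Near $0$, the set $\Gamma$ lies on the graph of a concave function and has no three collinear points.*

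**Proof:** It suffices to show that every nonempty $Z=\Gamma(a,e)$ has a point strictly above its chord. Applied to the affine pieces of the least concave majorant, this gives both assertions.

Suppose instead that $y_z\le0$ on $Z$. Average (3) at $z$ over $q=a$ and $q=e$, with the weights used in Lemma 2. This gives $|y_z|\le2s_z(\ell-s_z)/\rho$, so Lemma 2 applies.

We claim that
$$d(x,B\setminus Z)=\min\{|x-a|,|x-e|\}\quad\text{if }\ \ell/4\le s\le3\ell/4,\ \ \ell/\kappa\le r\le r_1 .$$
Take $u\in N(a)$ close to $n$. By (3) with $q=e$, its component along the chord is at most $\ell/(2\rho)$. For $q\in B$ with $s_q\le0$, inequality (3) then gives $y_q\le(|q-a|^2+\ell|s_q|)/\rho$. Hence
$$|x-q|^2-|x-a|^2=|q-a|^2+2s|s_q|-2ry_q\ge0 .$$
The case $s_q\ge\ell$ is symmetric. Any other point of $B\setminus Z$ lies outside $D(0,\rho_1)$ or satisfies (5), and so is no nearer than $a$. This proves the claim.

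Choose $z\in Z$ with $\min\{s_z,\ell-s_z\}\ge\sigma(Z)/2$, say with $s_z\le\ell/2$. For $x$ as in the claim with $0.4\ell\le s\le0.5\ell$,
$$|x-a|^2-|x-z|^2=2ss_z-s_z^2+2ry_z-y_z^2\ge0.1\,s_z\ell .$$
So $\delta(x)\gtrsim\sigma(Z)\ell/r$. Its integral is $\gtrsim\sigma(Z)\ell^2\log(1/\ell)$, contradicting Lemma 2. $\square$

## 5 Necessary Local Conditions on Curvature and Gaps

Choose $\rho_2<\rho_1$ so that Lemma 4 holds for each branch in the closed disc of radius $\rho_2$. Let $B_0$ be the part of $B$ in this disc. Write $d(x)=d(x,B_0)$, and let $\pi(x)$ be the nearest point of $B_0$. We absorb the window, the cutoff and the rest of $B$ into
$$m(x)=w\big(d(x,B\setminus D(0,\rho_2))\big),\qquad k(x,t)=g(x,t)\,\mathbf 1_{\{x\in W,\ t<m(x)\}} .$$
If a modification of $B$ near $0$ changes $d$ into $d'$, then (1) and optimality give
$$\int\!\!\int_{d(x)}^{d'(x)}k(x,t)\,dt\,dx\le0. \tag{6}$$
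By the two standard facts of Section 2, $d(x)\ne m(x)$ for almost every $x$ with $|\pi(x)|<\rho_2$. Thus $k(x,\cdot)$ is continuous at $d(x)$ for such $x$, and first variations can be computed by dominated convergence.

**Lemma 5** *Let $|a|\le\rho_2/2$, let $u$ be a unit vector, and let $\zeta>0$ and $|t_0|$ be small.*

1. *The set $\{t\ge0:|t-m(a+tu)-t_0|\le\zeta\}$ has length $O(\zeta)$.*
2. *The function $G(r)=k(a+ru,r)$ is nonincreasing on an interval $[0,\tau)$ with $\tau\le c$, and vanishes beyond $\tau$. It is at least $\gamma$ on $[0,\rho_2/4)$. Moreover,*
$$\int_0^\infty\sup\{|k(x,t)-G(r)|:|x-a-ru|\le\zeta,\ |t-r|\le\zeta\}\,dr=O(\zeta).$$

**Proof:** The function $\chi(t)=t-m(a+tu)$ is nondecreasing. It is the maximum of $t-c$ and the functions $t-|a+tu-q|$ for $q\in B\setminus D(0,\rho_2)$. By the law of cosines, its derivative is almost everywhere either $1$ or
$$\frac{|q-a|^2-\chi(t)^2}{2t\,m(a+tu)}$$
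for some such $q$. Since $|q-a|\ge\rho_2/2$, this is bounded away from zero where $|\chi|\le\rho_2/4$. Part 1 follows.

The stated shape of $G$ follows from (2) and the monotonicity of $g$ along rays. The indicators in $k(x,t)$ and $G(r)$ agree unless $|\chi(r)|\le2\zeta$ or $a+ru$ is within $\zeta$ of $\partial W$. Each exception has length $O(\zeta)$, the second because $W$ is convex and contains $D(a,\rho)$. For the remaining $r\le c+\zeta$, use the Lipschitz property of $g$. $\square$

Take $a<e$ in $\Gamma$ with $Z=\Gamma(a,e)$ nonempty. In the chord frame, let $y(s)$ be the least concave majorant of $\Gamma[a,e]$, and put
$$\theta_1=y'(0+),\qquad\theta_2=-y'(\ell-),\qquad\theta=\theta_1+\theta_2,\qquad\varepsilon=\sqrt\ell+\theta .$$
Thus $\theta$ measures the total turning at the points of $Z$, and $\varepsilon\to0$ as $e\to0$.

An *arc* is a compact set containing $a$ and $e$ that lies on a concave graph over $[0,\ell]$ with slopes in $[-\theta_2,\theta_1]$. Define
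$$\Omega=\{(s,r):r\ge4\ell/\kappa,\ -\theta_1r<s<\ell+\theta_2r\}.$$

**Lemma 6** *No point of $B_0\setminus\Gamma[a,e]$ is nearer to a point $x\in\Omega$ than both $a$ and $e$. If a point $z$ of an arc is strictly nearer to some $x\in\mathbb R^2$ than both $a$ and $e$, then*
$$-\theta_1r_+<s<\ell+\theta_2r_+ .$$
*If in addition $r\le-\ell$, then*
$$\min\{|x-a|,|x-e|\}-|x-z|\le\ell^2/|r|,\qquad|(x-z)\cdot(z-q)|\lesssim\ell\,|z-q|\quad(q=a,e).$$

**Proof:** All of $B_0$ lies on or below the line $y=\theta_1s$. For $\Gamma$ this is concavity. For the second branch, note that in the fixed coordinates the line has small nonpositive slope and passes through or above $0$. That branch either points strictly downwards, or has tangent $(-1,0)$ and lies in $\{q_1<0,\ q_2\le0\}$ by Lemma 4.

So for $x\in\Omega$ and $s_q\le0$,
$$(x-a)\cdot(q-a)\le s_q(s+\theta_1r)\le0 .$$
Points of $\Gamma$ beyond $e$ are treated symmetrically. The remaining points satisfy (5), which suffices because $s\le\kappa r$ on $\Omega$.

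Next, $|x-z|<|x-a|$ gives $ss_z+ry_z>0$, where $0\le y_z\le\theta_1s_z$. This and its counterpart at $e$ give the bounds on $s$. For $r\le-\ell$ we obtain $0<s<\ell$, $|x-z|\ge|r|$ and $|r|y_z\le\ell\min\{s_z,\ell-s_z\}$. The last two estimates follow. $\square$

The first of the two main estimates says that $\Gamma$ turns very fast.

**Proposition 1** *Let $G(r)=k(a+rn,r)$ and $A=\int_0^\infty G\,dr$. If $\Gamma(a,e)\neq\emptyset$, then $A\gtrsim1$ and $\theta\gtrsim\sqrt\ell$.*

**Proof:** Let $\ell_i$ be the lengths of the intervals of $[0,\ell]$ complementary to the abscissae of $\Gamma[a,e]$. Put $Y=\max y$, $\sigma=\sigma(Z)$, $P=\int_0^\infty rG\,dr$, and
$$\alpha_0=\frac{\ell^3-\sum_i\ell_i^3}{24},\qquad\alpha_1=\int_0^\ell y\,ds,\qquad\alpha_2=\int_0^\ell y'^2\,ds .$$
We have
$$\alpha_0\ge\sigma\ell^2/16,\qquad Y\ell/2\le\alpha_1\le Y\ell,\qquad Y^2/\sigma\le\alpha_2\le\theta Y. \tag{7}$$
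The first bound follows from $\sum\ell_i^3\le s_z^3+(\ell-s_z)^3$ for $z\in Z$. The others follow from concavity and the Cauchy–Schwarz inequality, since $Y$ is attained at a point of $Z$.

Let $\bar d=d(\cdot,B_0\setminus Z)$. Put $H(x)=y_{\pi(x)}$ if $\pi(x)\in Z$, and $H(x)=0$ otherwise. The calculation in the Appendix gives, for $r\ge\sqrt\ell$,
$$\int H\,ds=(1+O(\varepsilon))(\alpha_1+r\alpha_2),\qquad\int(\bar d-d)\,ds=(1+O(\varepsilon))\Big(\frac{\alpha_0}r+\alpha_1+\frac{r\alpha_2}2\Big). \tag{8}$$
We compare $B$ with two modifications.

First add the points $z+ty_zn$, $z\in Z$, and let $t\downarrow0$. With $u_x=(x-\pi(x))/d(x)$, inequality (6) gives
$$\int k(x,d(x))\,H(x)\,(u_x\cdot n)_+\,dx\ge0 .$$
The integrand vanishes for $r\le0$. By Lemma 6, the range $0<r<\sqrt\ell$ contributes $O(Y\sqrt\ell(\ell+\theta\sqrt\ell))=O(\varepsilon\alpha_1)$. For larger $r$ we have $u_x\cdot n=1+O(\varepsilon)$, and Lemma 5 applies with $\zeta=O(\varepsilon)$. By (8), for some constant $C$,
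$$\alpha_1A+\alpha_2P\ge-C\varepsilon(\alpha_1+\alpha_2). \tag{9}$$

Second, delete $Z$. A point $x$ contributes to (6) only if $d(x)<m(x)$ and $\pi(x)\in Z$. If also $r<\sqrt\ell$, then $d(x)<\rho$, because otherwise $u_x\in N(\pi(x))$ would be close to $n$. So the range $r<\sqrt\ell$ contributes a nonnegative amount, by (2). For $\sqrt\ell\le r\le\rho_2/8$ we have $k\ge\gamma$. Hence (8) and Lemma 5 give
$$\tfrac\gamma3\alpha_0\log(1/\ell)+\alpha_1A+\tfrac12\alpha_2P\le C\varepsilon(\alpha_1+\alpha_2).$$
Subtracting half of (9), we find
$$\tfrac\gamma3\alpha_0\log(1/\ell)+\tfrac12\alpha_1A\le2C\varepsilon(\alpha_1+\alpha_2). \tag{10}$$

If $\alpha_2\le\alpha_1$, then (7) gives $Y\le\sigma\ell$ and so $\alpha_1\le16\alpha_0$. As $A$ is bounded, this contradicts (10) for small $\ell$. Hence $\alpha_1<\alpha_2$.

Let $r_*=\sup\{r:G(r)>0\}\le c$. By Lemma 5, $(r_*-r)G(r)\ge0$ for almost all $r$, and
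$$r_*A-P=\int_0^\infty(r_*-r)G(r)\,dr\ge\gamma\rho_2^2/32 .$$
Now (9) gives $(\alpha_1+r_*\alpha_2)A\gtrsim\alpha_2$, so $A\gtrsim1$. Then (10) gives $\alpha_1\lesssim\varepsilon\alpha_2$. By (7), $\ell\lesssim\theta(\sqrt\ell+\theta)$, which implies $\sqrt\ell\lesssim\theta$. $\square$

Call a pair $b<b'$ in $\Gamma$ a *gap* if $\Gamma(b,b')=\emptyset$. The second estimate says that a gap is much shorter than any chord whose ends lie strictly on either side of it.

**Proposition 2** *Let $a<b<b'<e$ in $\Gamma$, where $b,b'$ is a gap. Then*
$$|b-b'|^{5/2}\lesssim\ell^3\log(1/\ell).$$

**Proof:** We close the gap by enlarging the pieces on its two sides. The lines $ab$ and $eb'$ meet at a point $b^*$ above the gap. Define $\kappa_1,\kappa_2>0$ by $b^*-b=\kappa_1(b-a)$ and $b^*-b'=\kappa_2(b'-e)$. Put
$$v(z)=\kappa_1(z-a)\ \text{ on }\Gamma[a,b],\qquad v(z)=\kappa_2(z-e)\ \text{ on }\Gamma[b',e],$$
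and $v=0$ on the rest of $B$. Then $v$ is continuous and $|v|\lesssim\ell$.

The set $\Gamma^*=\{z+v(z):z\in\Gamma[a,e]\}$ is an arc, since the two homotheties preserve slopes. Call a maximizer of $u\cdot z$ on an arc a *support point* for the direction $u$. If $z$ is a support point of $\Gamma[a,e]$ for an upward direction, then $z+v(z)$ is a support point of $\Gamma^*$ for the same direction.

Move each $z\in B$ to $z+tv(z)$. Let $d^*$ be the local distance function at $t=1$. The derivative of the distance at $t=0$ is, almost everywhere,
$$\dot d(x)=-(x-\pi(x))\cdot v(\pi(x))/d(x).$$
Both signs of $t$ are allowed, so $\int k(x,d)\,\dot d\,dx=0$. With (6) this gives
$$\int\Big\{\int_d^{d^*}k(x,t)\,dt-k(x,d)\,\dot d\Big\}dx\le0. \tag{11}$$

*Outside $\Omega$.* By Lemma 6, $d^*-d$ and $\dot d$ vanish here unless $|s|\lesssim\ell$, and both are $O(\ell^2/(\ell+|r|))$. This region contributes $O(\ell^3\log(1/\ell))$ to (11).

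*Expansion in $\Omega$.* Here $d$ and $d^*$ are the distances to the two arcs. Take $a$ as origin and write $x=Ru(\varphi)$ in polar coordinates, with $u^\perp=du/d\varphi$. For a point $Q$ of either arc,
$$|x-Q|=R-u\cdot Q+\frac{(u^\perp\cdot Q)^2}{2R}+O\Big(\frac{\ell^3}{R^2}\Big),\qquad\frac{x-Q}{|x-Q|}=u-\frac{u^\perp\cdot Q}R\,u^\perp+O\Big(\frac{\ell^2}{R^2}\Big).$$

Let $Q$ be a point of the arc nearest to $x$. For every other point $Q'$ of the arc we have $(x-Q)\cdot(Q'-Q)\le|Q'-Q|^2/2$. Therefore
$$u\cdot(Q'-Q)\lesssim(\ell/R)\,|Q'-Q| .$$
By concavity, $Q$ is a support point for a direction within $C\ell/R$ of $\varphi$.

For each arc take the diameter of the set of support points for these directions, and let $\omega(x)$ be the sum of the two diameters. Support points move monotonically along a curve of length $O(\ell)$, so $\int\omega\,d\varphi\lesssim\ell^2/R$. Consequently $E=\ell\omega/R+\ell^3/R^2$ satisfies
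$$E\lesssim\ell^2/R,\qquad\int_{\Omega\cap W}E\,dx\lesssim\ell^3\log(1/\ell).$$

If $Q'$ is a support point for $u$ and $Q$ is one for $u'$, then
$$0\le u\cdot(Q'-Q)\le|u-u'|\,|Q'-Q| .$$
So in the expansions of $d$, $d^*$ and $\dot d$ we may replace nearest points by support points for $u$, with error $O(E)$. For $\dot d$, apply the last inequality to both $\pi(x)$ and $\pi(x)+v(\pi(x))$.

Write $z=z(\varphi)$ for the support point of $\Gamma[a,e]$, and $v=v(z)$. Up to $O(E)$,
$$d=R-u\cdot z+\frac{(u^\perp\cdot z)^2}{2R},\qquad d^*=R-u\cdot(z+v)+\frac{(u^\perp\cdot(z+v))^2}{2R},$$
$$\dot d=-u\cdot v+\frac{(u^\perp\cdot z)(u^\perp\cdot v)}R .$$
The function $f(\varphi)=u\cdot v$ is the difference of the support functions of the two arcs. It is Lipschitz, with $f'=u^\perp\cdot v$ almost everywhere. Among upward directions it vanishes outside the interval $I$ of normals to the slopes in $[-\theta_2,\theta_1]$, and $|I|\le\theta$. We obtain
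$$d^*-d-\dot d=\frac{f'^2}{2R}+O(E),\qquad|d^*-d|\le|f|+O(\ell^2/R). \tag{12}$$

*The integral over $\Omega$.* Replace $k(x,t)$ by $k(x,d)$ in (11). The error at $x$ is $O((d^*-d)^2)$, unless $m(x)$ lies between $d$ and $d^*$. In that case the error is $O(|d^*-d|)$, while $R\gtrsim1$ and
$$|R-m(x)-u\cdot z|\lesssim|f|+\ell^2 .$$
By Lemma 5 this confines $R$ to a set of length $O(|f|+\ell^2)$. The total error is therefore $O(\int_If^2\,d\varphi+\ell^3)$.

For $\varphi\in I$, Lemma 5 and Proposition 1 show that the integral of $k(x,d)\,dR$ along the part of the ray in $\Omega$ is $A+O(\varepsilon)\gtrsim1$. Thus (11) and (12) give
$$\int_If'^2\,d\varphi\lesssim\int_If^2\,d\varphi+\ell^3\log(1/\ell).$$
Poincaré's inequality gives $\int_If^2\le\theta^2\int_If'^2$. Since $\theta$ is small and $f^2+f'^2=|v|^2$, we conclude that
$$\int_I|v(z(\varphi))|^2\,d\varphi\lesssim\ell^3\log(1/\ell). \tag{13}$$

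*Lower bound.* Put $\lambda=|b-b'|\le|v(b)|+|v(b')|$. Suppose $|v(b)|\ge\lambda/2$; the other case is symmetric. Let $a'$ be the last point of $\Gamma[a,b]$ with $s_{a'}\le s_b/2$. Then $|v|\gtrsim\lambda$ on $\Gamma(a',b')$, and this set contains $b$. By Proposition 1 for the chord $a'b'$, the directions whose support point lies in $\Gamma(a',b')$ have measure $\gtrsim\sqrt\lambda$. So the left side of (13) is $\gtrsim\lambda^{5/2}$. $\square$

**Proof of Theorem 1:** Fix $e\in\Gamma\setminus\{0\}$ close to $0$. The set $\Gamma[0,e]$ has a gap. Otherwise we could cut it into $M$ pieces of equal width, and Proposition 1 would make its total turning $\gtrsim\sqrt{M|e|}$ for every $M$.

Measure gaps by their width in the fixed abscissa. Let $b,b'$ be a widest gap of $\Gamma[0,e]$, with width $\lambda$. We have $b\ne0$, because $\Gamma$ accumulates at $0$.

Suppose $b'\ne e$. As no gap is wider than $\lambda$, there are points $a<b$ and $e'>b'$ of $\Gamma[0,e]$ whose abscissae are within $\lambda$ of those of $b$ and $b'$. Proposition 2 then gives $\lambda^{5/2}\lesssim\lambda^3\log(1/\lambda)$, which is false for small $\lambda$. So every such $e$ has an immediate predecessor, and the gap ending at $e$ is wider than all earlier gaps.

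Put $e_0=e$, let $e_{j+1}$ be the predecessor of $e_j$, and let $\lambda_j$ be the width of the gap between them. The $\lambda_j$ decrease to zero. The limit of the $e_j$ is $0$, since a gap ending at a nonzero limit would be narrower than every $\lambda_j$. Hence $\Gamma[0,e]=\{0,e_0,e_1,\dots\}$.

Applying Proposition 2 to $e_{j+3},e_{j+2},e_{j+1},e_j$ gives
$$\lambda_{j+1}^{5/2}\lesssim\lambda_j^3\log(1/\lambda_j).$$
It follows that $|e_j|\sim\lambda_j$. Since $7/6<6/5$, we have $|e_{j+1}|\le|e_j|^{7/6}$ for large $j$. The same argument applies to the second branch, if there is one.

Such a sequence has $O(\log\log(1/h))$ terms outside $D(0,h)$. The remaining assertions follow by compactness. $\square$

## 6 Pixel Images and the Shortest Path Distance

Theorem 1 agrees with the visual recovery of thin features. If the posterior converges weakly to a point mass at a curve, the risks converge uniformly, and the OBEs converge to that curve in the Hausdorff metric. Wherever the curve lies in $U$, they approach it as dotted lines.

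The theorem also shows that thresholding $\mu$ does not produce the OBE, except in degenerate cases. If $t>\min_W\mu$ and $\mu$ is not identically zero on $W$, then $\{x\in W:\mu(x)\le t\}$ contains a nonempty open subset of $U$. It is therefore not optimal.

Now consider the lattice $\Lambda_h=W\cap h\mathbb Z^2$, with the Euclidean distance and with the integral in $L$ replaced by $h^2\sum_{\Lambda_h}$. The cutoff $c$ stays fixed in the units of the window.

**Corollary 1** *Let random images $X_h\subseteq\Lambda_h$ converge in distribution to $X$ as $h\to0$, and let $B_h\subseteq\Lambda_h$ be their OBEs. For every compact $F\subset U$, the area $h^2|B_h\cap F|$ tends to zero. So does the largest diameter of a connected set of black pixels contained in $F$.*

**Proof:** The integrand of the loss is uniformly Lipschitz in the site and in both images. Hence the lattice risks converge to $L$ uniformly. Every closed subset of $W$ is a limit of subsets of $\Lambda_h$, so every subsequential limit $B$ of $B_h$ minimizes $L$.

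By Theorem 1, $B\cap F$ is a countable compact set. Along the subsequence, $B_h\cap F$ eventually lies in any given neighbourhood of it, which proves the first claim. A limit of connected pixel sets in $F$ is a connected subset of $B\cap F$, hence a single point. This proves the second. $\square$

The corollary concerns cutoffs of many pixels. It makes no claim about the values of at most five pixels used by Frigessi and Rue (1995). They also used the shortest path distance, whose continuum version is the $\ell^1$ distance. For it, Theorem 1 is false.

**Theorem 2** *Use the $\ell^1$ distance on $W=[0,1]\times[-1,1]$, with $p=2$ and $c=3$. Let $X$ equal $J=[0,1]\times\{0\}$, $\emptyset$ or $W$, with probabilities $1-\beta$, $\beta/6$ and $5\beta/6$. For small $\beta>0$ the sure set is empty, and the segment $J$ is the unique OBE.*

**Proof:** The sure set is empty because $X=\emptyset$ has positive probability. Write $x=(s,y)$ and $\delta=w(d(x,B))-|y|$. Since $\mu=(1-\beta)|y|+\beta/2$,
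$$L(B)-L(J)=\int_W\delta^2-2\beta\int_W(\tfrac12-|y|)\,\delta .$$
It suffices to bound the last integral by an absolute constant times $\int_W\delta^2$. If $B$ is empty or has a point with $|y|>1/2$, this holds because $\int_W\delta^2$ is bounded away from zero. In the remaining case we may assume, by approximation, that $B$ is finite.

Let $z(s)$ minimize $|s-s_z|-y_z$ over $B$, with ties broken in a fixed order, and let $\delta_1(s)$ be the minimum. For $y\ge0$,
$$\delta_1(s)\le\delta(s,y)\le\delta_1(s)+2(y_{z(s)}-y)_+ .$$
As $\int_0^1(\frac12-y)\,dy=0$, this gives $\int_0^1(\frac12-y)\delta\,dy\le y_{z(s)}^2/2$.

Each nonempty set $\{s:z(s)=z\}$ is an interval containing $s_z$. Also $\int_0^t(\xi-y_z)^2d\xi\ge ty_z^2/4$ for all $t\ge0$. Since $\delta=\delta_1$ for $y\ge1/2$,
$$\int_0^1y_{z(s)}^2\,ds\le4\int_0^1\delta_1^2\,ds\le8\int_{W\cap\{y>0\}}\delta^2 .$$
The lower half of $W$ is symmetric. $\square$

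We have not determined whether the infinite sequences allowed by Theorem 1 actually occur, or whether the Euclidean OBE is always locally finite in $U$.

## A Computation of the Integrals in (8)

Fix $r\ge\sqrt\ell$. By Lemma 6 we may compute both integrals as if $B_0=\Gamma[a,e]$. Suppose first that this set is finite, with points $(s_i,y_i)$ and $0=s_0<\dots<s_M=\ell$.

Put $\eta_i=y_i-y_i^2/(2r)$. The squared distance from $(s,r)$ to the $i$th point is
$$r^2+(s-s_i)^2-2r\eta_i .$$
On $[0,Y]$ the map $y\mapsto y-y^2/(2r)$ is concave, with derivative $1+O(\varepsilon)$. So the piecewise linear interpolant $\eta$ of the $\eta_i$ is concave, and
$$\int\eta=(1+O(\varepsilon))\alpha_1,\qquad\int\eta'^2=(1+O(\varepsilon))\alpha_2 .$$

For $0\le t\le1$ let $F_t(s)=\min_i\{(s-s_i)^2-2rt\eta_i\}$. Let $\xi_i$ be the slope of $\eta$ on $[s_{i-1},s_i]$. The minimizing index $i(s)$ passes from $i-1$ to $i$ at $(s_{i-1}+s_i)/2-rt\xi_i$, and these values increase with $i$ by concavity. Summation by parts gives
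$$\int\eta_{i(s)}\,ds=\sum_{0<i<M}\eta_i\Big(\frac{s_{i+1}-s_{i-1}}2+rt(\xi_i-\xi_{i+1})\Big)=\int\eta+rt\int\eta'^2 .$$
At $t=1$ this is the first formula in (8).

The same expression, multiplied by $2r$, is the derivative of $\int(F_0-F_t)\,ds$ with respect to $t$. Also $\int(\min\{s^2,(s-\ell)^2\}-F_0)\,ds=2\alpha_0$. Hence
$$\int(\bar d^{\,2}-d^2)\,ds=2\alpha_0+2r\int\eta+r^2\int\eta'^2 .$$
Wherever $\bar d\ne d$, Lemma 6 gives $\bar d+d=2r(1+O(\varepsilon))$. This yields the second formula.

For infinite $\Gamma[a,e]$, take increasing finite subsets that contain $a$ and $e$ and have dense union. The error bounds are uniform in the subset. Distance functions and concave majorants converge uniformly, and the slopes converge boundedly almost everywhere. Nearest points converge wherever the limiting one is unique. Since they are monotone in $s$, this holds for all but countably many $s$. Both formulas therefore pass to the limit.
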